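# Implementation under Uncommon Belief in Rationality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Abreu–Matsushima theorem implements any social choice function with arbitrarily small error and fines, given complete information and common belief in rationality among at least three agents. This paper asks which beliefs in rationality the theorem really needs. We consider finite quasi-linear problems in which the state is determined by each agent's own preferences together with those of the agents she relies on. We assume that no irrational agent is believed to be rational. We prove that all such yes/no problems are implementable if and only if a chromatic number of the belief hierarchy is at least three. Chromatic number five suffices for arbitrary finite outcome sets, and three does not. When beliefs are correct and reciprocal, the exact condition for arbitrary outcome sets is the existence of an odd cycle.

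## 1 Introduction

Few results lean on **rationality and common belief in rationality (RCBR)** as heavily as the theorem of Abreu and Matsushima (1992). Suppose that at least three agents know the state of the world and a designer does not. The theorem says that the designer can obtain any decision she wishes as a function of the agents' preferences, with probability arbitrarily close to one. She needs only a finite mechanism and arbitrarily small punishments. The price is a long chain of reasoning about the rationality of others, which has been questioned since the theorem appeared (Glazer and Rosenthal 1992). What must the agents actually believe about each other?

Shi and Naumov (2025) provide a language in which this question can be asked. They describe **rationality and beliefs in rationality (RBR)** by a finite digraph whose nodes are labelled with agents. A path labelled $(a,b,c)$ that starts at the real node of $a$ means that $a$ believes that $b$ believes that $c$ is rational. Additional *doxastic* nodes represent agents as they are imagined by others. Shi and Naumov define a solution concept for these RBR graphs and determine when two graphs make the same prediction in every game. They do not ask what a designer can achieve with a given graph.

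The answer depends on the shape of the beliefs. Seat some rational agents around a table. Each believes that her two neighbours are rational and assumes nothing about the others, and this arrangement is commonly understood. With five agents, the conclusion of Abreu and Matsushima holds in full. With six, it fails for a single yes/no decision.

To explain the difference, call a group of agents **bounded** if only finitely many belief sequences of the real agents stay inside the group. Let $\chi$ be the least number of bounded groups that cover all agents. Under RCBR, $\chi$ is the number of agents. At the two tables above, it is three and two. We show that, for yes/no decisions, the two classical assumptions "RCBR" and "at least three agents" can be replaced by the single condition $\chi\ge3$, which is also necessary.

Earlier work weakens RCBR mainly through a number. Saran (2016), Chen, Micali, and Pass (2015), and de Clippel, Saran, and Serrano (2019) bound the depth of reasoning. Eliaz (2002), whose work is closest to ours in purpose, bounds the number of faulty agents and uses an equilibrium concept. These parameters do not record who believes whom. Bach and Tsakas (2014) place epistemic conditions on the edges of a graph, but do so to justify Nash equilibrium in a given game. In the network mechanisms of Renou and Tomala (2012) and Makihara (2026), edges carry messages or payoff information. We know of no earlier characterisation of the hierarchies of belief in rationality under which the conclusion of Abreu and Matsushima survives.

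**Contribution and Outline.** Section 2 works through the example of the table. Section 3 states the model and its two restrictions, soundness of the graphs and legibility of the problem. Under these restrictions, Section 4 gives the exact characterisation for any number of yes/no decisions with additive values (Theorem 1). It allows false higher-order beliefs and a designer who is uncertain about the graph. Section 5 treats arbitrary finite outcome sets. There, $\chi\ge5$ is sufficient (Theorem 2), and $\chi\ge3$ is exact for correct reciprocal beliefs (Theorem 3) but is not sufficient in general (Theorem 4). The main text contains the statements and the ideas, and the appendix contains the full proofs.

## 2 Ballots and Fines

Consider the following **contrary problem**:

> *The state is 0 or 1, and all agents know it. The designer wants a decision equal to the state. Every agent gets value 1 from the wrong decision and 0 from the right one.*

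We first recall how Abreu and Matsushima would solve it with three agents and RCBR. Each agent chooses from a menu of priced lotteries, which is used only with small probability. Her choice reveals the state. The designer cannot simply base the decision on these choices, because lying would then pay. So she also holds many majority ballots and lets a random one decide. An agent pays a tiny fine for each vote that contradicts her menu choice, and a larger fine if nobody else casts such a vote earlier. The larger fine is still small, since it only has to outweigh one ballot.

Lies now unravel from the first ballot onwards. If another agent lies on the current ballot, then telling the truth avoids the larger fine. If nobody else lies, then a single lie cannot change the majority, and telling the truth avoids the tiny fine.

At the table of five, the last step fails. An agent whose neighbours are truthful is still pivotal if the other two agents lie. However, the votes can be counted differently. For each state, count the adjacent pairs in which both agents vote for it, and choose the state whose count is odd. A unanimous vote gives a count of five. An agent whose two neighbours agree changes a count by zero or two, so she is never pivotal. With fines based on the neighbours' votes, the unravelling works again. For three agents, this parity rule is majority rule.

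At the table of six, no mechanism works. Colour the agents red and blue alternately, and let the blue agents act as in state 0. The red agents all prefer decision 1, and each of them can rationalise any best response to the current messages. If they could jointly bring about decision 1, then successive best responses would nearly preserve it, since the payments are small. Hence the blue agents must be able to force decision 0. By symmetry, the red agents must be able to force decision 1. These two requirements are incompatible.

## 3 Terminologies and Implementation Concept

Fix a finite nonempty set $\mathcal A$ of agents. The first two definitions are due to Shi and Naumov (2025).

**Definition 1.** An **RBR graph** $B=(N,E,\ell,\pi)$ consists of a finite digraph $(N,E)$, a labelling $\ell:N\to\mathcal A$, and a partial map $\pi:\mathcal A\to N$ such that

1. a node and its successors have pairwise distinct labels;
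2. $\ell_{\pi_a}=a$ whenever $\pi_a$ is defined;
3. every node is reachable from some $\pi_a$.

Agent $a$ is *rational* in $B$ if $\pi_a$ is defined, and the nodes $\pi_a$ are *real*. We call $B$ **sound** if every label is a rational agent. In particular, $B$ is sound whenever all agents are rational, however mistaken they are about each other's beliefs. We call $B$ a **network** if all its nodes are real. A network is sound, and all beliefs in it are correct.

Consider a game with finite strategy sets $\Delta_a$ and real utilities. Given nonempty sets $S_n\subseteq\Delta_{\ell_n}$, the *belief scene* of node $n$ consists of the profiles of the agents other than $\ell_n$ in which $\ell_m$ plays within $S_m$ for each successor $m$ of $n$. *Rationalisation* replaces each $S_n$ by the set of strategies of $\ell_n$ that no pure strategy strictly dominates on this scene.

**Definition 2.** The **rational solution** $\mathbb S$ is the limit of repeated rationalisation, starting from $S_n=\Delta_{\ell_n}$. A profile $s$ is **doxastically rationalisable** if $s_a\in\mathbb S_{\pi_a}$ for every rational agent $a$.

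The limit is reached in finitely many steps (Shi and Naumov 2025, Theorem 1). Its sets are therefore nonempty and unchanged by rationalisation.

A **problem** consists of finite nonempty sets $\Omega$ of states and $X$ of outcomes, values $v_a(x,\omega)\in\mathbb R$, and a social choice function $f:\Omega\to X$. Values extend to lotteries by expectation. A **mechanism** consists of finite nonempty message sets $\Delta_a$ and, for each message profile $s$, a lottery $g(s)$ on $X$ and payments $t_a(s)$. In state $\omega$, the agents play the complete-information game with utilities
$$v_a(g(s),\omega)-t_a(s).$$

The designer need not know the RBR graph. She knows only that it belongs to a nonempty finite set $\mathcal B$. We identify a single graph with the set containing it.

**Definition 3.** A mechanism **$\varepsilon$-implements** a problem on $\mathcal B$ if

1. $|t_a(s)|\le\varepsilon$ for every agent $a$ and every profile $s$;
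2. for each $B\in\mathcal B$ and $\omega\in\Omega$, every doxastically rationalisable profile yields $f(\omega)$ with probability at least $1-\varepsilon$.

The problem is **implementable** on $\mathcal B$ if such a mechanism exists for each $\varepsilon>0$.

No mechanism can separate states that make no difference to anyone, so an informational assumption is needed. Agent $b$ *distinguishes* $\omega$ from $\omega'$ if $v_b(\cdot,\omega)-v_b(\cdot,\omega')$ is not constant. An agent is *present* if she labels a node of some graph in $\mathcal B$. A present agent $a$ *relies on* $b$ if, in every graph of $\mathcal B$, every node labelled $a$ has a successor labelled $b$. Let $H_a$ consist of $a$ and all agents reachable from her by reliance.

**Definition 4.** A problem is **legible** on $\mathcal B$ if, for every present agent $a$, any two different states are distinguished by some member of $H_a$.

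If every agent distinguishes any two different states, as happens for generic values when $|X|\ge2$, then the problem is legible on every $\mathcal B$. Under RCBR, or on any strongly connected network on $\mathcal A$, legibility is just the usual assumption that different states have different preference profiles.

**Definition 5.** A set $C\subseteq\mathcal A$ is **bounded** in $B$ if no infinite path that starts at a real node has all its labels in $C$. The **chromatic number** $\chi(\mathcal B)$ is the least $k$ such that $\mathcal A$ is a union of $k$ sets, each bounded in some member of $\mathcal B$.

Paths may repeat nodes. Singletons are bounded, and so are subsets of bounded sets. In a network, a set is bounded exactly when it contains no directed cycle. Thus, for a nonempty network, $\chi$ is the dichromatic number of Neumann-Lara (1982).

## 4 Implementation of Yes/No Decisions

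A problem is **separable** if $X=\{0,1\}^d$ and the values have the form
$$v_a(x,\omega)=c_{a0}(\omega)+\sum_{j=1}^d c_{aj}(\omega)\,x_j .$$
It describes $d$ yes/no decisions, such as which public projects to undertake. Every problem with two outcomes is separable. The number of states and the function $f$ are unrestricted.

**Theorem 1.** *For any nonempty finite set $\mathcal B$ of sound RBR graphs, the following are equivalent:*

1. *$\chi(\mathcal B)\ge3$;*
2. *every legible separable problem is implementable on $\mathcal B$;*
3. *the contrary problem is implementable on $\mathcal B$.*

Necessity extends the argument for the table of six (Appendix B). Sufficiency is harder, because the absence of a colouring does not by itself supply a structure such as an odd cycle.

We construct the voting rule by propagation. Start with the truthful vote profiles at which the decision must be "yes". Declare "yes" at every further profile where this is needed to stop an agent from gaining by a lie while those she believes rational are truthful. The danger is that "yes" spreads to a truthful profile at which the decision must be "no". We show that, along any chain of such implications, each agent first only undoes corrections of her vote and afterwards only makes them. Her vote at the turning point assigns her a colour, and both colour classes are bounded. Hence the chain cannot exist when $\chi\ge3$ (Appendix D). Fines then turn the voting rule into a mechanism (Appendix C).

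As an illustration, suppose the designer knows only that RCBR holds among all but $k<|\mathcal A|$ agents, the others being irrational. The bounded sets are those with at most $k+1$ members. The condition of Theorem 1 becomes $|\mathcal A|>2k+2$, a bound of the kind obtained by Eliaz (2002). In general, the condition is hard to check.

**Corollary 1.** *Deciding whether every legible separable problem is implementable on a given sound RBR graph is coNP-complete, even for networks.*

Indeed, boundedness is checkable in polynomial time, so a cover by two bounded sets certifies failure. Deciding whether the vertices of a digraph can be split into two acyclic sets is NP-complete (Bokal et al. 2004).

## 5 Implementation of Arbitrary Decisions

With three or more mutually exclusive outcomes, the regions assigned to different outcomes compete with each other. Nevertheless, a fixed chromatic number is enough for any number of outcomes and states.

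**Theorem 2.** *If $\mathcal B$ is a nonempty finite set of sound RBR graphs and $\chi(\mathcal B)\ge5$, then every legible problem is implementable on $\mathcal B$.*

In the proof, a vote is a word that records its own recent corrections. If the regions of two states meet, then each agent has two turning points, and both are visible in her word. Their contents and their order give a cover by four bounded sets (Appendix D).

There are digraphs with arbitrarily large dichromatic number and no directed cycle shorter than any prescribed length (Bokal et al. 2004). Consequently, there are networks on which every legible problem is implementable although *no two agents believe each other to be rational*.

At the other extreme, call a network **symmetric** if the reverse of each edge is an edge, and view it as an undirected graph. The parity rule of Section 2 settles this case (Appendix E).

**Theorem 3.** *Every legible problem is implementable on a symmetric network if and only if the network contains an odd cycle.*

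For complete networks, Theorem 3 gives the quasi-linear form of the Abreu–Matsushima theorem. Its three agents are the shortest odd cycle.

One might now expect $\chi\ge3$ to be sufficient in general. Given an undirected graph on $\mathcal A$, define its **pairwise graph** as follows. There is a real node $[a]$ for each agent, and a doxastic node $[a|b]$ for each neighbour $b$ of $a$. Both are labelled $a$. The edges are
$$[a]\to[b|a]\qquad\text{and}\qquad[a|b]\to[b|a].$$
Each agent thus believes that she shares RCBR with each neighbour, and that this neighbour believes nobody else to be rational. The bounded sets are the independent sets, exactly as in the symmetric network.

**Theorem 4.** *On the pairwise graph of the cycle of length nine, which is sound and has $\chi=3$, some legible problem with three states and three outcomes is not implementable.*

The proof finds one message profile at which the three states impose jointly incompatible constraints, in the pattern of a Condorcet cycle (Appendix F). Together with Theorem 3, it shows that no condition on the bounded sets alone characterises implementability for arbitrary outcome sets. Table 1 collects some consequences.

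| Beliefs | $\chi$ | All separable problems | All problems |
|---|---|---|---|
| RCBR among $k$ agents | $k$ | iff $k\ge3$ | iff $k\ge3$ |
| Table of $k\ge3$ agents | 2 or 3 | iff $k$ is odd | iff $k$ is odd |
| Pairwise, cycle of length nine | 3 | yes | no |
| Pairwise, complete graph on $k$ agents | $k$ | iff $k\ge3$ | yes if $k\ge5$ |

*Table 1: Implementability of legible problems.*

## 6 Concluding Discussion

For yes/no decisions, a designer does not need common belief in rationality. Within our model, she needs exactly that every division of the agents into two groups leaves an infinite chain of beliefs inside one of them.

Two questions are not settled here. For arbitrary outcome sets, we do not classify the cases $\chi\in\{3,4\}$, and we do not know whether five can be replaced by four in Theorem 2. We also do not characterise graphs in which an irrational agent is believed to be rational, although our proof that $\chi\ge3$ is necessary applies to them.

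---

# Technical Appendix

## A Additional Notations and Properties

We take the graphs in $\mathcal B$ to have disjoint node sets and write $N$ for their union. Fix $V>0$ such that $|v_a(x,\omega)-v_a(y,\omega)|\le V$ for all $a,x,y,\omega$. For a given mechanism, $\mathbb S_n^\omega$ is the rational solution at node $n$ in state $\omega$, and $\Theta_n^\omega$ is the corresponding belief scene. Thus $\mathbb S_n^\omega$ is exactly the set of messages that are undominated on $\Theta_n^\omega$.

**Lemma 1.** *For any mechanism and any state $\omega$:*

1. *every best response of $\ell_n$ to a profile in $\Theta_n^\omega$ belongs to $\mathbb S_n^\omega$;*
2. *for each message $s$ of $\ell_n$, some message $D_n^\omega(s)\in\mathbb S_n^\omega$ is at least as good as $s$ against every profile in $\Theta_n^\omega$;*
3. *there is a profile $e^\omega$ such that $e^\omega_{\ell_n}\in\mathbb S_n^\omega$ for every $n\in N$.*

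*Proof.* A best response to a profile in the scene is not strictly dominated on the scene, which gives item 1. Item 2 holds because strict dominance is a strict partial order on a finite set.

For item 3, let $(Q_a)_{a\in\mathcal A}$ be the rational solution on the complete network on $\mathcal A$. Each member of $Q_a$ is undominated on $\prod_{b\ne a}Q_b$, and hence on every larger scene. Therefore, rationalisation on any RBR graph preserves the property that $Q_{\ell_n}\subseteq S_n$ for all $n$. The property holds initially, so it holds in the limit. Choose any $e^\omega_a\in Q_a$. □

## B Necessity in Theorem 1

The contrary problem is separable, and every agent distinguishes its two states. Hence statement 2 of Theorem 1 implies statement 3. We now show that statement 3 implies statement 1.

**Lemma 2.** *Suppose that a mechanism $\varepsilon$-implements the contrary problem on $\mathcal B$, and that $C$ is bounded in some $B\in\mathcal B$. If $s_a=e^\omega_a$ for all $a\notin C$, then $g(s)$ gives outcome $1-\omega$ probability at most $\varepsilon+2\varepsilon|N||C|$.*

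*Proof.* Work in state $\omega$ and graph $B$. For a node $n$ with label in $C$, let its *height* be the supremum of the number of nodes on a path that starts at $n$ and has all its labels in $C$. If $n$ is real, then its height is at most $|N|$. Otherwise such a path would repeat a node and could be continued forever.

Starting from $s$, perform $|N|$ rounds. In each round, the members of $C$ switch one after another to a best response to the current profile. We claim that the message chosen by $a$ in round $j$ belongs to $\mathbb S_n^\omega$ for every node $n$ labelled $a$ of height at most $j$.

Use induction on the switches, and let $m$ be a successor of such a node $n$. If $\ell_m\notin C$, then her message is in $\mathbb S_m^\omega$ by Lemma 1(3). If $\ell_m\in C$, then $m$ has height at most $j-1$, so $j\ge2$. Her current message was chosen in round $j-1$ or $j$, and it is in $\mathbb S_m^\omega$ by the induction hypothesis. Thus $a$ responds to a profile in $\Theta_n^\omega$, and Lemma 1(1) proves the claim.

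The final profile is therefore doxastically rationalisable, and it gives outcome $1-\omega$ probability at most $\varepsilon$. Every agent's utility is the probability of this outcome minus her payment. Hence each of the $|N||C|$ switches lowers that probability by at most $2\varepsilon$. □

Suppose that $\chi(\mathcal B)\le2$. Partition $\mathcal A$ into sets $C_0$ and $C_1$, each bounded in some member of $\mathcal B$. As in two-agent implementation theory (Moore and Repullo 1990), we combine messages from two states. Let $C_1$ play according to $e^0$ and let $C_0$ play according to $e^1$. Lemma 2 bounds the probabilities of both outcomes at this profile, and adding the bounds gives
$$1\le2\varepsilon+2\varepsilon|N||\mathcal A|.$$
This fails for small $\varepsilon$, so the contrary problem is not implementable. □

## C From Ballots to Mechanisms

**Definition 6.** For $\eta\ge0$, an **$\eta$-ballot** consists of finite nonempty sets $R_a$ of votes, subsets $R_n^\omega\subseteq R_{\ell_n}$, *corrections* $d_n^\omega:R_{\ell_n}\to R_n^\omega$, and a lottery $p(r)$ for each vote profile $r$, subject to the conditions below. Call $r$ *$(\omega,B)$-truthful* if $r_a\in R^\omega_{\pi_a}$ for every agent $a$ who is rational in $B$. Call it *$\omega$-truthful* if this holds for some $B\in\mathcal B$.

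- **B1.** If $\ell_m=\ell_n$, then $d_n^\omega(R_m^\omega)\subseteq R_m^\omega$.
- **B2.** If $r$ is $\omega$-truthful, then $p(r)$ is $f(\omega)$ with certainty.
- **B3.** If $a=\ell_n$ and $r_{\ell_m}\in R_m^\omega$ for every successor $m$ of $n$, then
$$v_a\big(p(d_n^\omega(r_a),r_{-a}),\omega\big)\ge v_a(p(r),\omega)-\eta .$$

The next lemma adapts the construction of Abreu and Matsushima (1992). The rarely used menus, the repeated ballots, and the fine for deviating first are their ideas. Condition B1 prevents conflicts between the fines intended for different nodes of the same agent.

**Lemma 3.** *If a legible problem has an $\eta$-ballot for every $\eta>0$, then it is implementable.*

*Proof.* Fix $\varepsilon\in(0,1)$. Let $w_a^\omega\in\mathbb R^X$ be the vector $v_a(\cdot,\omega)$ minus its mean, and let $W_a=\{w_a^\omega:\omega\in\Omega\}$. Let $u$ be the uniform lottery. Choose $c>0$ so small that, for all $w\in\bigcup_aW_a$, the vector $q(w)=u+cw$ is a lottery and $c\|w\|^2\le1$. We use the standard quadratic identity
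$$\Big(w\cdot q(w)-\tfrac c2\|w\|^2\Big)-\Big(w\cdot q(w')-\tfrac c2\|w'\|^2\Big)=\tfrac c2\|w-w'\|^2.\tag{1}$$

Choose $\gamma\in(0,\varepsilon/2]$ such that $\gamma\le\varepsilon c\|w-w'\|^2/(2|\mathcal A|)$ for all distinct $w,w'$ in the same set $W_a$. Put $\lambda=\gamma/|\mathcal A|$. Choose $\eta>0$ and an integer $K\ge1$ with
$$|N|\,(2\eta+2V/K)<\lambda,\tag{2}$$
and fix an $\eta$-ballot.

*The mechanism.* Agent $a$ sends a report $w_{ab}\in W_b$ for each $b\in H_a$, and votes $r_a^1,\dots,r_a^K\in R_a$. The lottery is
$$g=\frac{\varepsilon}{|\mathcal A|}\sum_{a\in\mathcal A}q(w_{aa})+\frac{1-\varepsilon}{K}\sum_{k=1}^Kp(r^k).$$
Agent $a$ pays the price $\varepsilon c\|w_{aa}\|^2/(2|\mathcal A|)$.

For a present agent $a$, let $\omega_a$ be the state that agrees with all her reports. By legibility there is at most one such state. If there is none, let $\omega_a$ be a fixed state. For any node $m$, let $\varphi_a(m)$ be the least $k$ such that $r^k_{\ell_m}\notin R_m^{\omega_a}$, or $\infty$ if there is no such $k$. Agent $a$ pays the following fines:

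- (i) $\lambda$ for each $b\in H_a\setminus\{a\}$ such that $w_{ab}\ne w_{a'b}$, where $a'$ is the next agent on a fixed shortest reliance path from $a$ to $b$;
- (ii) $2\eta/K$ for each node $n$ labelled $a$ and each $k$ such that $r_a^k\notin R_n^{\omega_a}$;
- (iii) $2V/K$ for each node $n$ labelled $a$ such that $\varphi_a(n)<\infty$ and $\varphi_a(n)\le\varphi_a(m)$ for all successors $m$ of $n$.

By (2), fines (ii) and (iii) total less than $\lambda$. All her fines total less than $\gamma$, so her payment lies in $[0,\varepsilon]$. Fix the true state $\omega$.

**Claim 1.** *For every node $n$, all reports in every message in $\mathbb S_n^\omega$ are true.*

*Proof of Claim.* Let $a=\ell_n$. We treat $w_{ab}$ by induction on the reliance distance from $a$ to $b$, simultaneously for all nodes. If $w_{aa}$ is false, then correcting it gains at least $\gamma$ by (1) and changes her fines by less than $\gamma$. So the message is strictly dominated.

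If $b\ne a$, then $n$ has a successor labelled with the agent $a'$ of fine (i). By the induction hypothesis, $w_{a'b}$ is true throughout $\Theta_n^\omega$. Correcting a false report $w_{ab}$ therefore saves $\lambda$. It leaves the lottery and the price unchanged, and it changes her other fines by less than $\lambda$. Again the message is strictly dominated. ⊠

In particular, $\omega_a=\omega$ for all these messages.

**Claim 2.** *For every $k\le K$ and every node $n$, the $k$th vote of every message in $\mathbb S_n^\omega$ belongs to $R_n^\omega$.*

*Proof of Claim.* Take the least $k$ for which the claim fails, say at node $n$ with label $a$ and message $s\in\mathbb S_n^\omega$. Obtain $s'$ by applying $d_n^\omega$ to the $k$th vote of $s$. By B1, this vote leaves none of the sets $R_m^\omega$ with $\ell_m=a$. Hence no $\varphi_a(m)$ with $\ell_m=a$ decreases. The successors of these nodes have other labels, so their values of $\varphi_a$ are unchanged. It follows that none of her fines increases.

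Consider any profile in $\Theta_n^\omega$. By the minimality of $k$, message $s$ gives $\varphi_a(n)=k$, and $\varphi_a(m)\ge k$ for all successors $m$ of $n$.

If $\varphi_a(m)=k$ for some successor $m$, then $s$ incurs fine (iii) for $n$ and $s'$ does not. The change saves $2V/K$ and loses at most $V/K$ in value.

Otherwise, B3 applies to $r^k$. The change loses at most $\eta/K$ in value and saves $2\eta/K$ in fine (ii).

Thus $s'$ strictly dominates $s$ on $\Theta_n^\omega$, a contradiction. ⊠

By Claim 2, in a doxastically rationalisable profile every $r^k$ is $\omega$-truthful. By B2, the outcome is $f(\omega)$ with probability at least $1-\varepsilon$. □

## D Sufficiency in Theorem 1 and Proof of Theorem 2

Throughout this section, all graphs in $\mathcal B$ are sound.

### D.1 Words and Walks

Fix an integer $L\ge1$. A *letter* of agent $a$ is a pair $(\omega,U)$, where $\omega$ is a state and $U$ is a possibly empty set of nodes labelled $a$. The letter *has state* $\omega$, and it *claims* $(\omega,n)$ for each $n\in U$. Let $R_a$ be the set of words of $L$ such letters. In a profile, an agent claims whatever her first letter claims. Let $R_n^\omega$ consist of the words whose first letter claims $(\omega,n)$.

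The correction $d_n^\omega$ adds a new first letter and deletes the last letter. If the old first letter is $(\omega,U)$, then the new one is $(\omega,U\cup\{n\})$. If the old first letter has another state, then the new one is $(\omega,\{n\})$. Condition B1 holds.

An *$(\omega,n)$-step* leads from $r$ to $(d_n^\omega(r_a),r_{-a})$, where $a=\ell_n$. It is allowed only if $(\omega,m)$ is claimed in $r$ for every successor $m$ of $n$. These are exactly the changes to which B3 refers.

An *orientation* is a map $\sigma:\mathcal A\times\Omega\to\{+,-\}$. A **$\sigma$-walk** is a finite sequence of profiles joined by moves. A move *of type $(\omega,n)$* is one of the following:

- a *write*, which follows an $(\omega,n)$-step forwards and requires $\sigma(\ell_n,\omega)=+$;
- an *erasure*, which follows an $(\omega,n)$-step backwards and requires $\sigma(\ell_n,\omega)=-$.

Three properties follow directly from the definitions.

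- **W1.** The first letter added by a write, or removed by an erasure, of type $(\omega,n)$ has state $\omega$.
- **W2.** If a write gains the claim $(\omega,n)$, or an erasure loses it, then the move has type $(\omega,n)$.
- **W3.** Both just before and just after a move of type $(\omega,n)$, the pair $(\omega,m)$ is claimed for every successor $m$ of $n$.

For W3, recall that the successors of $n$ are labelled with agents other than the mover.

**Lemma 4.** *In a $\sigma$-walk, all erasures of an agent precede all her writes.*

*Proof.* Otherwise, some write of agent $a$ is followed, as her next move, by an erasure. By W1, the two moves concern the same state $\omega$. Then $\sigma(a,\omega)$ is both $+$ and $-$. □

The **pivot** of an agent in a walk is her first letter after all her erasures and before any of her writes.

**Lemma 5.** *If a $\sigma$-walk starts at an $(\omega,B)$-truthful profile, then the set $C$ of agents whose pivot does not have state $\omega$ is bounded in $B$.*

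*Proof.* Suppose that $n_1,n_2,\dots$ is an infinite path in $B$ with $n_1$ real and all labels in $C$. Let $a$ be a label on this path. By soundness, $a$ is rational in $B$, so her initial first letter has state $\omega$. Her pivot does not, so she erases that letter. Hence $\sigma(a,\omega)=-$ by W1, and she never writes a letter of state $\omega$. Consequently, whenever she claims a pair $(\omega,n)$, some later erasure loses this claim.

The pair $(\omega,n_1)$ is claimed at the start. If $(\omega,n_j)$ is claimed at some time, then a later erasure loses it. By W2 and W3, the pair $(\omega,n_{j+1})$ is claimed just after that erasure. This gives an infinite increasing sequence of times in a finite walk, a contradiction. □

**Lemma 6.** *If $\chi(\mathcal B)\ge3$ and $\omega\ne\omega'$, then no $\sigma$-walk leads from an $\omega$-truthful profile to an $\omega'$-truthful profile.*

*Proof.* The reverse of such a walk is a walk for the opposite orientation, with the same pivots. Apply Lemma 5 to both. The agents whose pivot does not have state $\omega$ form a set bounded in some member of $\mathcal B$, and so do those whose pivot does not have state $\omega'$. These two sets cover $\mathcal A$, contradicting $\chi(\mathcal B)\ge3$. □

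**Lemma 7.** *Let $\omega_0\ne\omega_1$. For $i=0,1$, let $P_i$ be a $\sigma_i$-walk with fewer than $L$ moves that starts at an $(\omega_i,B_i)$-truthful profile, where $B_i\in\mathcal B$. If both walks end at the same profile $r$, then $\chi(\mathcal B)\le4$.*

*Proof.* Let $k_i(a)<L$ be the number of writes of agent $a$ in $P_i$. By Lemma 4, the first $k_i(a)$ letters of $r_a$ are the letters she writes in $P_i$, and letter number $k_i(a)+1$ is her pivot in $P_i$.

Let $C_i$ be the set of agents whose pivot in $P_i$ does not have state $\omega_i$. It is bounded in $B_i$ by Lemma 5. An agent $a\notin C_0\cup C_1$ has two pivots with different states, so $k_0(a)\ne k_1(a)$. Put
$$Z_i=\{a\notin C_0\cup C_1:\ k_i(a)<k_{1-i}(a)\}.$$
The sets $C_0,C_1,Z_0,Z_1$ cover $\mathcal A$. By symmetry, it suffices to show that $Z_1$ is bounded in $B_1$. Suppose that $n_1,n_2,\dots$ is an infinite path in $B_1$ with $n_1$ real and all labels in $Z_1$.

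**Claim 3.** *Some pair $(\omega_1,n_j)$ is claimed at some time in $P_0$.*

*Proof of Claim.* The pair $(\omega_1,n_1)$ is claimed at the start of $P_1$. If $(\omega_1,n_j)$ is claimed in $P_1$ and a later erasure loses it, then $(\omega_1,n_{j+1})$ is claimed just after that erasure, by W2 and W3. This cannot continue forever. So, for some $j$, the agent $a=\ell_{n_j}$ claims $(\omega_1,n_j)$ at a time after which no erasure loses this claim.

The claim is then made by her pivot in $P_1$ or by a letter that she writes in $P_1$. This is one of the first $k_1(a)+1$ letters of $r_a$. Since $k_1(a)+1\le k_0(a)$, she writes this letter in $P_0$. ⊠

**Claim 4.** *If $(\omega_1,n_j)$ is claimed at some time in $P_0$, then $(\omega_1,n_{j+1})$ is claimed at an earlier time in $P_0$.*

*Proof of Claim.* Let $a=\ell_{n_j}\in Z_1$. Her pivot in $P_1$ has state $\omega_1$, and she writes it in $P_0$. Hence $\sigma_0(a,\omega_1)=+$, and she erases no letter of state $\omega_1$ in $P_0$. Her pivot in $P_0$ has state $\omega_0$. Thus, before her first write in $P_0$, her first letter never has state $\omega_1$. The claim $(\omega_1,n_j)$ must therefore have been gained by a write. By W2 and W3, the pair $(\omega_1,n_{j+1})$ is claimed just before that write. ⊠

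Claims 3 and 4 give an infinite decreasing sequence of times in $P_0$, a contradiction. □

### D.2 The Ballots

Let $\sigma$ be an orientation and $T$ a set of profiles. Let $\rho(r)$ be the least number of moves in a $\sigma$-walk from a member of $T$ to $r$, or $\infty$ if there is no such walk. Define
$$h_{\sigma,T}(r)=\max\{0,\ 1-\rho(r)/L\}.$$
This function equals 1 on $T$, and it is positive only where $\rho(r)<L$.

**Lemma 8.** *Let an $(\omega,n)$-step lead from $r$ to $r'$. Let $c$ be a real number with $c\ge0$ if $\sigma(\ell_n,\omega)=+$ and $c\le0$ otherwise. Then*
$$c\,\big(h_{\sigma,T}(r')-h_{\sigma,T}(r)\big)\ge-|c|/L .$$

*Proof.* If the sign is $+$, then a write leads from $r$ to $r'$, so $\rho(r')\le\rho(r)+1$. If the sign is $-$, then an erasure leads from $r'$ to $r$, so $\rho(r)\le\rho(r')+1$. In each case the inequality follows from the definition of $h_{\sigma,T}$. □

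*Proof that statement 1 of Theorem 1 implies statement 2.* For each coordinate $j$, set $\sigma_j(a,\omega)=+$ if and only if $c_{aj}(\omega)\ge0$. Let $T_j$ consist of the profiles that are $\omega$-truthful for some $\omega$ with $f(\omega)_j=1$. Let $p(r)$ choose the coordinates independently, setting $x_j=1$ with probability $h_{\sigma_j,T_j}(r)$.

Suppose that $r$ is $\omega$-truthful. If $f(\omega)_j=1$, then $r\in T_j$, so $h_{\sigma_j,T_j}(r)=1$. If $f(\omega)_j=0$, then no $\sigma_j$-walk leads from $T_j$ to $r$ by Lemma 6, so $h_{\sigma_j,T_j}(r)=0$. This proves B2.

Apply Lemma 8 with $c=c_{aj}(\omega)$ and sum over $j$. Since $|c_{aj}(\omega)|\le V$, we obtain B3 with $\eta=dV/L$. As $L$ is arbitrary, Lemma 3 completes the proof. □

*Proof of Theorem 2.* Fix an outcome $z$. For each state $\tau$, set $\sigma_\tau(a,\omega)=+$ if and only if $v_a(f(\tau),\omega)\ge v_a(z,\omega)$. Let $T_\tau$ be the set of $\tau$-truthful profiles, and write $h_\tau=h_{\sigma_\tau,T_\tau}$.

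By Lemma 7, at most one of the numbers $h_\tau(r)$ is positive at any profile $r$. Identifying outcomes with degenerate lotteries, we may therefore define the lottery
$$p(r)=\sum_{\tau\in\Omega}h_\tau(r)f(\tau)+\Big(1-\sum_{\tau\in\Omega}h_\tau(r)\Big)z .$$
It satisfies B2 because $h_\tau=1$ on $T_\tau$. Apply Lemma 8 with $c=v_a(f(\tau),\omega)-v_a(z,\omega)$ and sum over $\tau$. This gives B3 with $\eta=|\Omega|V/L$. As $L$ is arbitrary, Lemma 3 completes the proof. □

## E Symmetric Networks and Theorem 3

A symmetric network without an odd cycle is bipartite, so $\chi\le2$. Irrational agents may be added to either side. By Theorem 1, the contrary problem is not implementable.

Conversely, fix an odd cycle with distinct vertices and an outcome $z$. Let $R_a=\Omega$ and $R_n^\omega=\{\omega\}$, and let $d_n^\omega$ be the constant map to $\omega$. Condition B1 holds. Let $\kappa_\omega(r)$ count the edges of the cycle both of whose ends vote $\omega$. Set $p(r)=f(\omega)$ if $\omega$ is the only state with $\kappa_\omega(r)$ odd. If there is no such state, set $p(r)=z$. These parities are simple instances of the invariants of closed walks used in graph recolouring (Wrochna 2020).

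If $r$ is $\omega$-truthful, then $\kappa_\omega(r)$ is the length of the cycle and all other counts are zero. This proves B2.

An agent outside the cycle does not affect $p$. Consider an agent on the cycle whose neighbours all vote $\omega$. Whatever she votes, her two cycle edges contribute zero or two to $\kappa_\omega$ and nothing to the other counts. Her vote therefore does not affect $p$ either. Thus B3 holds with $\eta=0$, and Lemma 3 applies. □

## F The Cycle of Length Nine and Theorem 4

List the agents around the cycle as
$$a_0,\ b_0,\ c_0,\ a_1,\ b_1,\ c_1,\ a_2,\ b_2,\ c_2,$$
with indices in $\mathbb Z_3$. Let $\Omega=X=\mathbb Z_3$ and $f(i)=i$. The values in state $i$ are as follows.

| Agents | Outcome $i$ | Outcome $i+1$ | Outcome $i-1$ |
|---|---|---|---|
| $a_i$ and $c_i$ | 0 | 1 | 4 |
| The other seven | 0 | 4 | 1 |

Every agent's worst outcome identifies the state, so the problem is legible. Suppose that a mechanism $\varepsilon$-implements it. For adjacent agents $a$ and $b$, we have $\Theta^i_{[a]}\subseteq\Theta^i_{[a|b]}$, and hence
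$$\mathbb S^i_{[a]}\subseteq\mathbb S^i_{[a|b]}.\tag{3}$$
Using Lemma 1, define a message profile $r$ by
$$r_{a_i}=D^i_{[a_i]}\big(e^{i-1}_{a_i}\big),\qquad r_{b_i}=D^i_{[b_i]}\big(e^{i+1}_{b_i}\big),\qquad r_{c_i}=D^i_{[c_i|b_i]}\big(e^{i-1}_{c_i}\big).$$

**Claim 5.** *The lottery $g(r)$ gives outcome 2 probability at most $\frac14+O(\varepsilon)$, where the implied constant is absolute.*

*Proof of Claim.* Put $y=D^1_{[c_0|a_1]}(r_{c_0})$. Start from the following profile:

- $a_0$ and $b_0$ play according to $r$;
- $a_1$, $c_1$, and $b_2$ play according to $e^0$;
- each $a\in\{b_1,a_2,c_2\}$ plays $D^0_{[a]}(r_a)$;
- $c_0$ plays $D^0_{[c_0]}(y)$.

This profile is doxastically rationalisable in state 0. The next eight switches transform it into $r$.

| Switch | Agent | New message | Node | State | Her utility in that state |
|---|---|---|---|---|---|
| 1 | $b_1$ | $r_{b_1}$ | $[b_1]$ | 0 | does not rise |
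| 2 | $a_2$ | $r_{a_2}$ | $[a_2]$ | 0 | does not rise |
| 3 | $c_2$ | $r_{c_2}$ | $[c_2]$ | 0 | does not rise |
| 4 | $c_0$ | $y$ | $[c_0]$ | 0 | does not rise |
| 5 | $a_1$ | $r_{a_1}$ | $[a_1]$ | 1 | does not fall |
| 6 | $c_1$ | $r_{c_1}$ | $[c_1\vert b_1]$ | 1 | does not fall |
| 7 | $b_2$ | $r_{b_2}$ | $[b_2]$ | 2 | does not fall |
| 8 | $c_0$ | $r_{c_0}$ | $[c_0\vert a_1]$ | 1 | does not rise |

Each switch applies or undoes the map $D$ of the listed node and state. The last column follows from Lemma 1(2), provided that the other agents' messages lie in the corresponding belief scene. We check this using (3).

In switches 1–4, the neighbours of the mover still play their initial messages, which lie in the solutions of their real nodes in state 0. In switches 5 and 6, agent $c_0$ plays within $\mathbb S^1_{[c_0|a_1]}$ and agent $b_1$ plays within $\mathbb S^1_{[b_1]}$. In switch 7, agent $a_2$ plays within $\mathbb S^2_{[a_2]}$ and agent $c_2$ plays within $\mathbb S^2_{[c_2|b_2]}$. In switch 8, agent $a_1$ plays within $\mathbb S^1_{[a_1]}$.

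Let $\delta$ and $\delta'$ be the probabilities of an outcome other than 0 before and after a switch. Initially, $\delta\le\varepsilon$. A switch changes the mover's payment by at most $2\varepsilon$.

In switches 1–4, the mover values outcome 0 at zero and the other outcomes between one and four. Hence $\delta'\le4\delta+2\varepsilon$.

In switches 5–7, the mover values outcome 0 at four and the other outcomes between zero and one. Hence $4-3\delta'\ge4-4\delta-2\varepsilon$, and again $\delta'\le4\delta+2\varepsilon$.

Thus $\delta=O(\varepsilon)$ before switch 8. In state 1, agent $c_0$ values outcomes $0,1,2$ at $1,0,4$. Her expected value is at most $1+3\delta$ before this switch, and therefore at most $1+3\delta+2\varepsilon$ after it. Since that value is at least four times the probability of outcome 2, the claim follows. ⊠

The values and the formulas defining $r$ keep their form when all indices, states, and outcomes are shifted by one. The same argument therefore bounds the probabilities of outcomes 0 and 1 at the same profile $r$. Adding the three bounds gives $1\le\frac34+O(\varepsilon)$, which is false for small $\varepsilon$. □
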